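# The Order of Optimal Replacement Thresholds Under Environment-Driven Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the discounted replacement model of Ulukus, Kharoufeh and Maillart, in which an observed, irreducible Markov environment with $m$ states sets the degradation rate of a system. They proved that a threshold policy is optimal, and conjectured that the thresholds are monotone when the environment is monotone and the rates are ordered. We prove this conjecture for $m=2$ and disprove it for every $m\ge3$. We then consider strictly increasing rates and a birth–death environment that is inspected at a rate at least twice its largest exit rate. In this setting, the thresholds of all sufficiently long-lived systems are monotone if and only if the relative drift of the degradation rate is non-increasing in the state. As the environment varies, exactly $m!/2$ strict orderings of the thresholds occur for arbitrarily long-lived systems. For general environments, we obtain two-sided bounds on each threshold, the smallest ratio of two rates that orders their thresholds for given costs and discount factor, and an expansion of the thresholds under frequent inspection.

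## 1 Introduction

A condition-based maintenance policy turns sensor readings into replacement decisions. When wear depends on randomly changing operating conditions, a natural policy assigns a critical degradation level to each condition. Intuition suggests that harsher conditions should receive lower critical levels. Whether this is true matters in practice, because a monotone rule is easy to explain and restricts the search for an optimal policy.

The objective of this paper is to decide when the intuition is correct in the model of Ulukus, Kharoufeh and Maillart [11]. There, a finite continuous-time Markov chain (CTMC) determines the rate of wear, and the system is inspected at the epochs of a Poisson process. The main theorem of [11] provides an optimal threshold for each environment state, and a further result bounds it from above. The relation between the thresholds of different states was left as a conjecture: they should decrease with the state if the environment is stochastically monotone and the rates increase.

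Control-limit policies in random environments go back to Waldmann [12] and Özekici [9]. Kurt and Maillart [7] and Kurt and Kharoufeh [6] derived structural results for related shock and deterioration models. Later work treats partially observed environments (Flory et al. [4]) and wind farms (Soltani et al. [10]). The closest positive result known to us is that of Abdul-Malak and Kharoufeh [1]. They consider several systems in a shared environment, with setup and downtime costs, and establish that monotone policies are optimal in the single-system case of their model. We have not compared their hypotheses in detail with those of [11]. Our statements concern only the formulation of [11], and do not depend on [1]. Moradi et al. [8] describe thresholds by their distance from the failure level, as we do, and study large failure levels for independent, identically distributed increments. Stopping at Poisson epochs of high intensity was studied for diffusion models by Dupuis and Wang [3]; see Arai and Takenaka [2] for a regime-switching version.

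We settle the conjecture of [11]. It holds for two states (Theorem 2), and it fails for every larger number of states and every strictly increasing vector of rates, in a suitable birth–death environment (Corollary 1). Our main result, Theorem 4, identifies the missing hypothesis. In a birth–death environment with strictly increasing rates, inspected at a rate at least twice its largest exit rate, all sufficiently long-lived systems have monotone thresholds exactly when the relative drift of the degradation rate is non-increasing. Three further results need no monotonicity of the environment. Proposition 1 improves the upper bound of [11] and adds a lower bound. Theorem 3 gives the sharp separation of two rates that orders their thresholds. Theorem 5 gives the thresholds up to an error $O(q^{-2}\ln q)$ as the inspection rate $q$ grows with all other data fixed.

Section 2 describes the degradation process, and Section 3 recalls the decision model and the known results. Section 4 contains our results and their proofs. Section 5 gives two examples, including a counterexample that can be checked by hand, and Section 6 concludes.

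## 2 Degradation Model

The environment $\{Z_t:t\ge0\}$ is an irreducible CTMC on $S=\{1,\dots,m\}$, $m\ge2$, with generator $Q=[q_{ij}]$ and exit rates $q_i=-q_{ii}$. A system installed at time zero has degradation $X_t=\int_0^t r_{Z_u}\,du$ at time $t$. It fails when $X_t$ reaches a level $\psi>0$. Replacements do not affect the environment. We assume throughout that
$$0<r_1<r_2<\dots<r_m .$$
Decreasing rates are covered by reversing the labels.

A stochastic matrix $[p_{ij}]$ is *monotone* if $\sum_{j\ge k}p_{ij}$ is non-decreasing in $i$ for each $k$. The environment is monotone if $e^{tQ}$ is monotone for every $t\ge0$. It is a *birth–death* environment if $q_{ij}=0$ whenever $|i-j|>1$. Every birth–death environment is monotone (Keilson and Kester [5]).

**Definition 1** *The relative drift of the degradation rate in state $i$ is*
$$\eta_i=\frac{(Qr)_i}{r_i}=\sum_{j\ne i}q_{ij}\Big(\frac{r_j}{r_i}-1\Big).\tag{1}$$

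Irreducibility gives $\eta_1>0>\eta_m$.

## 3 Markov Decision Process Formulation

We use the formulation of [11]. Inspections occur at rate $q\ge\max_i q_i$, and costs are discounted at rate $\alpha>0$. Set
$$P=[p_{ij}]=I+Q/q,\qquad \lambda=\frac q{q+\alpha},\qquad \beta=1-\lambda,\qquad \mu_i=\frac{r_i}q .$$
The wear during a period in state $i$ is exponential with mean $\mu_i$. At an inspection of a working system, one may wait, or pay $c_1>0$ to have it replaced at the end of the period. A system found failed is replaced at once at cost $c_2>c_1$.

The minimal expected discounted cost $V(x,i)$, from degradation $x$ and environment state $i$, is bounded and satisfies
$$V(x,i)=\begin{cases}\min\{R(i),W(x,i)\},&0\le x<\psi,\\ c_2+V(0,i),&x\ge\psi,\end{cases}\tag{2}$$
where
$$R(i)=c_1+\lambda\sum_jp_{ij}V(0,j),\qquad W(x,i)=\lambda\sum_jp_{ij}\int_0^\infty V(x+y,j)\,\frac{e^{-y/\mu_i}}{\mu_i}\,dy .$$

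Let $K=\lambda c_2-c_1$. If $K\le0$, waiting is always optimal, as (4) below shows. We therefore assume $K>0$.

**Theorem 1** *(Ulukus et al. [11], Proposition 1, Theorem 2 and equation (12).) For each $i$, $V(x,i)$ is non-decreasing in $x$. There is a threshold $\ell(i)$ such that it is optimal to replace when $x\ge\ell(i)$ and to wait otherwise, and*
$$\ell(i)\le\max\{0,\ \psi-\mu_i\ln(\lambda c_2/c_1)\}.\tag{3}$$

Conjecture 1 of [11] asserts that $\ell(1)\ge\dots\ge\ell(m)$ whenever the environment is monotone and the rates are non-decreasing. Our proofs use only (2) and the monotonicity of $V$ in $x$.

## 4 Structural Results

We first rewrite (2) as a system of differential equations in the remaining margin $s=\psi-x$. For $0\le s\le\psi$, define
$$G_i(s)=W(\psi-s,i)-\lambda\sum_jp_{ij}V(0,j),$$
$$g_i=\min\{c_1,G_i(\psi)\},\qquad u_i(s)=\min\{c_1,G_i(s)\}-g_i .$$
Replacement is optimal at margin $s>0$ exactly when $G_i(s)\ge c_1$.

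**Lemma 1** *Each $G_i$ is positive and continuously differentiable, with $G_i(0)=\lambda c_2$. Each $u_i$ is non-increasing, with $0\le u_i\le c_1$ and $u_i(\psi)=0$. The function $v_i=-G_i'$ is strictly positive.*

*Proof.* By (2), $u_i(s)=V(\psi-s,i)-V(0,i)$ for $s>0$. This is nonnegative and non-increasing by Theorem 1. Splitting the integral in $W$ at $y=s$ gives
$$G_i(s)=\lambda c_2e^{-s/\mu_i}+\frac\lambda{\mu_i}\int_0^s(Pu(t))_i\,e^{-(s-t)/\mu_i}\,dt.\tag{4}$$
Thus $G_i$ is positive and continuous. Hence $g_i>0$, and $u_i$ is continuous and at most $c_1$. Differentiating (4) yields
$$\mu_iv_i(s)=G_i(s)-\lambda(Pu(s))_i.\tag{5}$$
Since $u(t)\ge u(s)$ for $t\le s$, (4) shows that the right side of (5) is at least $\lambda\big(c_2-(Pu(s))_i\big)e^{-s/\mu_i}>0$. ∎

Let $d_i$ be the unique solution of $G_i(d_i)=c_1$ if $G_i(\psi)<c_1$, and let $d_i=\psi$ otherwise. Then $d_i>0$, and the threshold is uniquely determined as
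$$\ell(i)=\psi-d_i .$$
Write $d^*=\max_id_i$, and define
$$a_i=\beta c_1+\lambda(Pg)_i,\qquad b_i=a_i/\mu_i,$$
$$f_i(s)=c_1-\lambda(Pu(s))_i=a_i+\lambda\sum_jp_{ij}\big(c_1-G_j(s)\big)^+.\tag{6}$$
Note that $\beta c_1\le a_i=f_i(0)\le f_i(s)\le c_1$. We also use the functions
$$\delta(\mu,a)=\mu\ln(1+K/a),\qquad \phi(s,\mu)=\int_0^se^{t/\mu}\,dt .$$

**Lemma 2** *The following hold for each $i\in S$.*

*(a) For $0\le s\le\psi$,*
$$e^{s/\mu_i}\big(G_i(s)-c_1\big)=K-\frac1{\mu_i}\int_0^sf_i(t)e^{t/\mu_i}\,dt.\tag{7}$$

*(b) Let $a>0$. If $f_i\ge a$ on $[0,d_i]$, then $d_i\le\delta(\mu_i,a)$. If $f_i\le a$ on $[0,d_i]$ and $d_i<\psi$, then $d_i\ge\delta(\mu_i,a)$. In particular,*
$$\min\{\psi,\delta(\mu_i,c_1)\}\le d_i\le\delta(\mu_i,a_i),\qquad b_i\,\phi(d_i,\mu_i)\le K.\tag{8}$$

*(c) For $s\notin\{d_1,\dots,d_m\}$,*
$$\mu_iv_i'(s)=-v_i(s)+\lambda\sum_{j:\,d_j<s}p_{ij}v_j(s).\tag{9}$$
*Moreover, $\mu_iv_i(0)=K+a_i$, $\ \mu_iv_i(\psi)=G_i(\psi)$, and $v_i(s)\le\max_jv_j(0)$ for all $s$.*

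*Proof.* Equation (5) reads $\mu_iG_i'=-(G_i-c_1)-f_i$, and $G_i(0)-c_1=K$. Integration gives (a).

At $s=d_i$ the left side of (7) is nonnegative, and it vanishes if $d_i<\psi$. This gives (b).

Differentiating (5) gives (9), and evaluating (5) at $0$ and $\psi$ gives the boundary values. The coefficient matrix of (9) is piecewise constant, with nonnegative off-diagonal entries and nonpositive row sums. Its exponentials are therefore substochastic, which gives the last bound. ∎

Identity (7) suggests why the conjecture can fail. The number $g_j=V(0,j)-\lambda\sum_kp_{jk}V(0,k)$ is the cost of starting a new system now, in state $j$, rather than one period later. If the next state is likely to be harsh, then $a_i$ tends to be large, and a large $a_i$ raises the threshold.

The bound (3) is what (7) gives with the estimate $f_i\le c_1$. We now estimate $f_i$ more closely, from both sides. Put
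$$\kappa_i=\lambda p_{ii},\qquad\theta_i=1-\kappa_i,\qquad\varepsilon_i=\lambda(1-p_{ii})c_1,\qquad F_i(x)=\frac{\theta_ic_1}{1-\kappa_ie^{-\theta_ix/\mu_i}} .$$
On $[0,\infty)$ the function $F_i$ is non-increasing, $F_i(0)=c_1$, and $F_i-\varepsilon_i\ge\beta c_1$.

**Proposition 1** *For every environment and every state $i$, $\ \ell^-(i)\le\ell(i)\le\ell^+(i)$, where*
$$\ell^-(i)=\min\{x\ge0:\ x+\delta(\mu_i,F_i(x)-\varepsilon_i)\ge\psi\},$$
$$\ell^+(i)=\min\{x\ge0:\ x+\delta(\mu_i,F_i(x))\ge\psi\}.$$
*If $p_{ii}>0$, then also*
$$2\ell(i)\ge\psi-\mu_i\ln(c_2/c_1)+\mu_i\ln\big(p_{ii}(1-p_{ii})\big).\tag{10}$$

*Proof.* We suppress the index $i$. Let $U=\lambda\sum_{j\ne i}p_{ij}u_j$, which is non-increasing with values in $[0,\varepsilon]$, and let $E=e^{-\theta\ell/\mu}$.

Suppose first that $\ell>0$. On $[d,\psi]$ we have $u=G-g$, so (5) becomes $\mu u'=-\theta u-g+U$. Also $u(d)=c_1-g$ and $u(\psi)=0$. Solving this equation gives
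$$g(1-\kappa E)=\theta c_1E+(1-E)\bar U,$$
where $\bar U\in[0,U(d)]$ is a weighted average of $U$ over $[d,\psi]$. For $t\le d$ it follows that
$$f(t)=\theta c_1+\kappa g-U(t)=F(\ell)+\frac{\kappa(1-E)}{1-\kappa E}\,\bar U-U(t).$$
The fraction lies in $[0,1]$, and $0\le\bar U\le U(t)\le\varepsilon$. Therefore
$$F(\ell)-\varepsilon\le f(t)\le F(\ell),\qquad0\le t\le d.\tag{11}$$
If $\ell=0$, then $g=c_1$ and $c_1\ge f\ge\beta c_1+\kappa c_1=c_1-\varepsilon$, so (11) still holds.

Lemma 2(b) now gives $\psi\le\ell+\delta(\mu,F(\ell)-\varepsilon)$. When $\ell>0$ it also gives $\psi\ge\ell+\delta(\mu,F(\ell))$. Both expressions increase strictly with $\ell$, so $\ell^-\le\ell\le\ell^+$.

Finally, write $p=p_{ii}\in(0,1)$. Since $1-p\le\theta\le1$,
$$F(\ell)-\varepsilon=\beta c_1+\frac{\kappa\theta c_1E}{1-\kappa E}\ge c_1p(1-p)e^{-\ell/\mu}.$$
Hence $e^{d/\mu}\le(1+K/c_1)\,e^{\ell/\mu}/(p(1-p))$. As $1+K/c_1\le c_2/c_1$ and $d=\psi-\ell$, this proves (10). ∎

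The bound $\ell^+(i)$ never exceeds (3). It is strictly smaller whenever $p_{ii}>0$ and the right side of (3) is positive, because then $F_i(x)<c_1$ for $x>0$.

We turn to the order of the thresholds. For two states the conjecture holds, even if $P$ is not monotone.

**Theorem 2** *If $m=2$, then $\ell(1)\ge\ell(2)$.*

*Proof.* It suffices to show that $\Delta=G_1-G_2\le0$. Note that $\Delta(0)=0$ and $\Delta'=v_2-v_1$. Suppose that $\Delta^*=\max\Delta>0$.

*Case 1: $\Delta(\psi)\ge0$.* At a maximizer $s>0$ we have $\Delta'(s)\ge0$, so $\mu_1v_1(s)\le\mu_2v_2(s)$. By (5),
$$\Delta^*\le\lambda(p_{11}-p_{21})\big(u_1(s)-u_2(s)\big).$$
Now $u_1(s)-u_2(s)$ is the difference of the two numbers $\min\{c_1,G_1(s)\}-\min\{c_1,G_2(s)\}$ and $g_1-g_2$. Both lie in $[0,\Delta^*]$. Hence $\Delta^*\le\lambda\Delta^*$, a contradiction.

*Case 2: $\Delta(\psi)<0$.* There are zeros $s_1<s_2$ of $\Delta$ with $\Delta>0$ between them, so $\Delta'(s_1)\ge0\ge\Delta'(s_2)$. At any zero $s$, write $\gamma=G_1(s)=G_2(s)$. Then (5) gives
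$$\Delta'(s)=\Big(\frac1{\mu_2}-\frac1{\mu_1}\Big)\big(\gamma-\lambda\min\{c_1,\gamma\}\big)+\lambda\Big(\frac{(Pg)_2}{\mu_2}-\frac{(Pg)_1}{\mu_1}\Big).$$
The first factor is negative, the second increases strictly with $\gamma$, and $\gamma$ is strictly smaller at $s_2$ than at $s_1$. Thus $\Delta'(s_2)>\Delta'(s_1)$, again a contradiction. ∎

The conjecture also allows $r_1=r_2$. For two states this case is immediate, since $V$ then does not depend on the environment.

With a third state, the order of two thresholds is guaranteed only if their rates are far enough apart. The exact separation is
$$\Lambda=\frac{\ln\big(1+K/(\beta c_1)\big)}{\ln(1+K/c_1)}>1 .$$

**Theorem 3** *Fix $q,\alpha,c_1,c_2$ with $K>0$.*

*(a) If $r_j\ge\Lambda r_i$, then $\ell(i)\ge\ell(j)$ for every environment and every $\psi$.*

*(b) If $r_1<r_2<\Lambda r_1$, then there are $r_3>r_2$, a level $\psi$, and a three-state birth–death environment with monotone $P$ for which $\ell(1)<\ell(2)$.*

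*Proof.* (a) We have $\delta(\mu_i,\beta c_1)=\Lambda\,\delta(\mu_i,c_1)\le\delta(\mu_j,c_1)$. By (8),
$$d_i\le\min\{\psi,\delta(\mu_i,\beta c_1)\}\le\min\{\psi,\delta(\mu_j,c_1)\}\le d_j.$$

(b) For $n\ge2$, let $\psi=n$ and $Q=q(P-I)$, where
$$P=\begin{bmatrix}1-1/n&1/n&0\\1/n&0&1-1/n\\0&1/n&1-1/n\end{bmatrix}.$$
This matrix is monotone. Choose $r_3>r_2$ so large that $\delta(\mu_3,c_1)\ge\psi$. By (8), $d_3=\psi$, so $g_3=c_1$ and $a_2\ge(1-\lambda/n)c_1$. Therefore $\limsup_{n\to\infty} d_2\le\delta(\mu_2,c_1)$.

Since $d_1\le\delta(\mu_1,\beta c_1)$, we have $\ell(1)\to\infty$. Also $\theta_1\to\beta$, so $F_1(\ell(1))\to\beta c_1$. By (11) and Lemma 2(b),
$$d_1\to\delta(\mu_1,\beta c_1)=\Lambda\,\delta(\mu_1,c_1)>\delta(\mu_2,c_1).$$
Thus $d_1>d_2$ for large $n$. ∎

We next ask which environments produce monotone thresholds. Fix $Q$, $r$ and $q>\max_iq_i$. An *instance* is a choice of $(\psi,\alpha,c_1,c_2)$ with $K>0$. We measure how long-lived the system is by its *net life*
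$$N=\psi-\mu_m\ln(c_2/c_1).$$
Scaling both costs leaves the thresholds unchanged, so we take $c_1=1$ until the end of the proof of Theorem 4. Let
$$\rho_i=\frac{(P\mu)_i}{\mu_i}=1+\frac{\eta_i}q>0,\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_m),$$
$$A=D^{-1}(P-I),\qquad B=D^{-1}(\lambda P-I)=A-\beta D^{-1}P .$$
The matrix $A$ is an irreducible generator. Let $\pi$ be its stationary distribution, and put $\nu=\pi v(\psi)>0$.

**Lemma 3** *Along any sequence of instances with $N\to\infty$, the following hold.*

*(a) $T:=\psi-d^*\to\infty$, $\ \nu\to0$, and for each $j$,*
$$g_j=\nu\mu_j+o(\beta+\nu),\qquad b_j=\frac\beta{\mu_j}+\nu\rho_j+o(\beta+\nu).\tag{12}$$

*(b) If also $\beta+K=o(\nu)$, then $v=O(\nu)$ uniformly on $[0,\psi]$, and*
$$v(d^*)=\nu\rho+o(\nu),\qquad d_j=\frac K{\nu\rho_j}\,(1+o(1)).$$

*Proof.* (a) Inequality (10) gives $T\to\infty$, so we may assume that every $d_j<\psi$. On $[d^*,\psi]$, (9) reads $v'=Bv$. Hence $(\pi v)'=-\beta\pi D^{-1}Pv\le0$ there. Since $\int_{d^*}^\psi v_j\,ds\le G_j(d^*)\le1$, we obtain
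$$\pi v(\psi-t)\le\frac1{T-t},\qquad0\le t<T.$$
Thus $\nu\to0$, and $v(\psi-t)\to0$ for each fixed $t$.

Given $\xi>0$, fix $t$ such that $|(e^{tA})_{jk}-\pi_k|\le\xi\pi_k$ for all $j,k$. Both $e^{sA}$ and $e^{sB}$ are substochastic, so variation of constants gives $\|e^{tB}-e^{tA}\|_\infty\le t\beta/\mu_1$. Therefore
$$v(\psi)=e^{tA}v(\psi-t)+o(\beta).$$
Multiplication by $\pi$ shows that $\nu=\pi v(\psi-t)+o(\beta)$. It follows that $|v_j(\psi)-\nu|\le\xi\nu+o(\beta)$. As $\xi$ is arbitrary, $v_j(\psi)=\nu+o(\beta+\nu)$. Now (12) follows from $g_j=\mu_jv_j(\psi)$, the definition of $b_j$, and $\beta\nu=o(\beta)$.

(b) By (12), $v_j(0)=K/\mu_j+b_j=\nu\rho_j+o(\nu)$. Lemma 2(c) then gives $v=O(\nu)$ and $v'=O(\nu)$ uniformly. By (8), $d_j\le K/b_j\to0$. Hence $v(d^*)=v(0)+o(\nu)$. Since $|u_k'|\le v_k$, we also have $f_j=a_j+o(\nu)$ on $[0,d^*]$. Substituting into (7) at $s=d_j$ gives $K=\nu\rho_jd_j(1+o(1))$. ∎

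We can now state the main result. The constants $M$ in (a) and (c) depend only on $Q$, $r$ and $q$. In particular, they do not depend on the costs or on the discount rate.

**Theorem 4** *Fix an irreducible generator $Q$, rates $r_1<\dots<r_m$, and $q>\max_iq_i$.*

*(a) There is an $M$ such that $\ell(1)>\ell(m)$ in every instance with $N\ge M$.*

*(b) There are instances with arbitrarily large $N$ in which $\ell(i)>\ell(j)$ for all pairs $i,j$ with $\eta_i>\eta_j$.*

*(c) Suppose that the environment is birth–death and $q\ge2\max_iq_i$. There is an $M$ such that $\ell(1)\ge\dots\ge\ell(m)$ in every instance with $N\ge M$ if and only if*
$$\eta_1\ge\eta_2\ge\dots\ge\eta_m.\tag{13}$$
*Under (13), $M$ can be chosen so that the thresholds decrease strictly.*

*Proof.* (a) Take any sequence of instances with $N\to\infty$. It suffices to show that $d_m>d_1$ eventually. Let $\bar g=\max_jg_j$. Since $\rho_1>1$ and $\mu_1<\mu_j$ for $j\ge2$, (12) implies that eventually
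$$\frac{\beta+g_j}{\mu_j}<b_1\quad(j\ge2),\qquad\frac{\beta+\bar g}{\mu_m}<b_1.\tag{14}$$

We claim that $u_j\ge1-\bar g$ on $[0,d_1]$ for every $j$. For $j=1$ this holds because $u_1=1-g_1$ there. For $j\ge2$ it suffices to show that $z_j=G_j-g_j-(1-\bar g)$ stays positive. We have $z_j(0)\ge K>0$.

Suppose that $s\le d_1$ is the first point at which one of these functions, say $z_j$, vanishes. On $[0,s]$ all the $u_k$ are at least $1-\bar g$, so (5) gives $\mu_jz_j'\ge-z_j-(\beta+g_j)$. Integrating, and using (14) and (8),
$$e^{s/\mu_j}z_j(s)\ge K-\frac{\beta+g_j}{\mu_j}\,\phi(s,\mu_j)>K-b_1\phi(d_1,\mu_1)\ge0 .$$
This contradiction proves the claim.

By the claim and (6), $f_m\le\beta+\bar g$ on $[0,d_1]$. Then (7), (14) and (8) give
$$e^{d_1/\mu_m}\big(G_m(d_1)-1\big)>K-b_1\phi(d_1,\mu_1)\ge0.$$
Since eventually $d_1<\psi$, we conclude that $d_m>d_1$.

(b) For $n\ge2$, take $\psi=n$, and choose $\alpha$ and $c_2$ so that $\beta=K=n^{-2}$. Then $c_2\to1$ and $N\to\infty$. By Lemma 2(c),
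$$1\le G_1(0)=\mu_1v_1(\psi)+\int_0^\psi v_1\,ds\le(\mu_1+n)\max_j\big(K/\mu_j+b_j\big).$$
By (12) the maximum is $O(n^{-2}+\nu)$, so $\liminf n\nu>0$. Thus $\beta+K=o(\nu)$, and Lemma 3(b) gives $d_i/d_j\to\rho_j/\rho_i$. This limit is less than one when $\eta_i>\eta_j$.

(c) Necessity follows from (b). For sufficiency, assume (13). Suppose that there are instances with $N\to\infty$, each having $d_{i+1}\le d_i$ for some $i$. In each instance choose such an $i$ with $d_{i+1}$ smallest, and pass to a subsequence on which $i$ is constant. Write $d=d_{i+1}$. We obtain a contradiction in three steps.

*Step 1: $b_{i+1}>b_i$ and $\beta+K=o(\nu)$.* The choice of $i$ ensures that $d_{i+2}\ge d$ if state $i+2$ exists. Thus $d_j\ge d$ whenever $p_{i+1,j}>0$, and (6) gives $f_{i+1}=a_{i+1}$ on $[0,d]$. Eventually $d<\psi$, so (7) and (8) yield
$$b_{i+1}\,\phi(d,\mu_{i+1})=K\ge b_i\,\phi(d,\mu_i).$$
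Consequently,
$$\frac{b_{i+1}}{b_i}\ge\frac{\phi(d,\mu_i)}{\phi(d,\mu_{i+1})}>1.\tag{15}$$
On the other hand, (12) and (13) give
$$b_i-b_{i+1}\ge\beta\Big(\frac1{\mu_i}-\frac1{\mu_{i+1}}\Big)+o(\beta+\nu).$$
The left side is negative, so $\beta=o(\nu)$ and $b_{i+1}/b_i\to1$. As a function of $d>0$, the middle ratio in (15) is continuous, exceeds one, and tends to infinity as $d\to\infty$. Hence $d\to0$ and $K=b_{i+1}\phi(d,\mu_{i+1})=o(\nu)$. So Lemma 3(b) applies.

*Step 2: the differences $y_k=v_k(\psi)-v_{k+1}(\psi)$ satisfy $y_k\ge-o(\beta)$.* If $w'=Aw$, the differences $x_k=w_k-w_{k+1}$ obey
$$x_k'=A_{k,k-1}x_{k-1}-(A_{k,k+1}+A_{k+1,k})x_k+A_{k+1,k+2}x_{k+1}.$$
Here and below, terms with indices out of range are omitted. The coefficient matrix is irreducible with nonnegative off-diagonal entries. Hence, for $t>0$, $e^{tA}$ maps every non-constant, non-increasing vector to a strictly decreasing one.

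By (13) and $\eta_1>\eta_m$, the vector $e^A\rho$ is strictly decreasing. Since $v(d^*)/\nu\to\rho$, the same is eventually true of $e^Av(d^*)$, and therefore of $e^{TA}v(d^*)$. Now
$$v(\psi)=e^{TA}v(d^*)-\beta\int_{d^*}^\psi e^{(\psi-s)A}D^{-1}Pv(s)\,ds .$$
The rows of $e^{tA}$ converge to $\pi$ exponentially fast, and $v=O(\nu)$ uniformly. So any two coordinates of the integral differ by $O(\nu)$, regardless of $T$. It follows that $y_k\ge-O(\beta\nu)$, and $\beta\nu=o(\beta)$.

*Step 3: the contradiction.* Put $\tau_{jk}=p_{jk}\mu_k/\mu_j$. Then $\sum_k\tau_{jk}=\rho_j$ and $b_j=\beta/\mu_j+\lambda\sum_k\tau_{jk}v_k(\psi)$. Expanding around $v_{i+1}(\psi)$ gives
$$\begin{aligned}b_i-b_{i+1}={}&\beta\Big(\frac1{\mu_i}-\frac1{\mu_{i+1}}\Big)+\lambda(\rho_i-\rho_{i+1})\,v_{i+1}(\psi)\\&+\lambda\big[\tau_{i,i-1}\,y_{i-1}+(\tau_{i,i-1}+\tau_{ii}-\tau_{i+1,i})\,y_i+\tau_{i+1,i+2}\,y_{i+1}\big].\end{aligned}$$
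The second term is nonnegative by (13). The condition $q\ge2\max_jq_j$ gives $\tau_{ii}=p_{ii}\ge\frac12\ge p_{i+1,i}\ge\tau_{i+1,i}$. So the bracket has nonnegative coefficients, and it is at least $-o(\beta)$ by Step 2. Thus $b_i>b_{i+1}$ eventually, contradicting (15). ∎

Parts (a) and (b) determine which orderings persist for long-lived systems. Of all the inequalities predicted by the conjecture, only the one between the two extreme states survives.

**Corollary 1** *Fix $r_1<\dots<r_m$, an inspection rate $q$, and a permutation $(i_1,\dots,i_m)$ of $S$. If $1$ precedes $m$ in the permutation, there is a birth–death environment with $q\ge2\max_iq_i$ and monotone $P$ for which*
$$\ell(i_1)>\ell(i_2)>\dots>\ell(i_m)$$
*in instances with arbitrarily large $N$. If $m$ precedes $1$, no irreducible environment with $q>\max_iq_i$ has such instances. In particular, Conjecture 1 of [11] is false for every $m\ge3$.*

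*Proof.* The second assertion is Theorem 4(a). For the first, choose numbers $\zeta_{i_1}>\dots>\zeta_{i_m}$ with $\zeta_1>0>\zeta_m$. Let $\chi_1=\chi_m=0$, and let $\chi_j=1$ otherwise. Define the positive transition rates
$$q_{j,j+1}=c\,\frac{r_j\max\{\zeta_j,0\}+\chi_j}{r_{j+1}-r_j}\quad(j<m),\qquad q_{j,j-1}=c\,\frac{r_j\max\{-\zeta_j,0\}+\chi_j}{r_j-r_{j-1}}\quad(j>1),$$
with $c>0$ so small that $q\ge2\max_jq_j$. Then $p_{j,j+1}+p_{j+1,j}\le1$, so $P$ is monotone. By (1), $\eta_j=c\,\zeta_j$, and Theorem 4(b) gives the ordering. For $m\ge3$, the permutation $(2,1,3,\dots,m)$ contradicts the conjecture. ∎

Our last result concerns frequent inspection. The computations in [11] indicate that the thresholds approach $\psi$ as $q$ grows. We determine how they do so. Let $D_r=\operatorname{diag}(r_1,\dots,r_m)$, let $\mathbf 1$ be the vector of ones, and define
$$C=D_r^{-1}(Q-\alpha I),\qquad w=\alpha c_1\big(I-e^{\psi C}\big)^{-1}D_r^{-1}\mathbf 1 .$$
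The matrix $e^{\psi C}$ is nonnegative with row sums less than one. Hence the inverse exists, and $w_i\ge\alpha c_1/r_i>0$.

**Theorem 5** *Fix $Q,r,\psi,\alpha$ and $c_1<c_2$. As $q\to\infty$,*
$$\ell(i)=\psi-\frac{r_i}q\ln\frac{q\,(c_2-c_1)}{r_iw_i}+O\Big(\frac{\ln q}{q^2}\Big),\qquad i\in S.$$
*Consequently $\ell(1)>\dots>\ell(m)$ for all sufficiently large $q$, whether or not the environment is monotone.*

*Proof.* We have $K=c_2-c_1+O(1/q)$ and $\beta=\alpha/(q+\alpha)$. So (8) gives $d^*=O(q^{-1}\ln q)$, and $\ell(i)\to\psi$.

Since $\theta_i=(\alpha+q_i)/(q+\alpha)$ and $\theta_i/\mu_i\to(\alpha+q_i)/r_i>0$, we have $F_i(\ell(i))=O(1/q)$. By (11), $\kappa_ig_i\le a_i\le F_i(\ell(i))$, so $g_i=O(1/q)$. On $[d_i,\psi]$, (5) gives
$$\mu_iv_i\le G_i-\kappa_i(G_i-g_i)\le\theta_ic_1+g_i=O(1/q).$$
Thus $v_i=O(1)$ there. The functions $h_i=(c_1-G_i)^+$ are therefore $O(q^{-1}\ln q)$ on $[0,d^*]$. Because $h_i=0$ on $[0,d_i]$ and $p_{ij}=O(1/q)$ for $j\ne i$, (6) gives
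$$f_i=a_i+O(q^{-2}\ln q)\quad\text{on }[0,d_i].\tag{16}$$

On $[d^*,\psi]$, (5) reads $h'=b+Bh$, and $B=\lambda C$. With $T=\psi-d^*$,
$$c_1\mathbf 1-g=h(\psi)=e^{T\lambda C}h(d^*)+\Big(\int_0^Te^{s\lambda C}\,ds\Big)b .$$
The last matrix equals $J+O(q^{-1}\ln q)$, where $J=(e^{\psi C}-I)C^{-1}$ is invertible. Since $C\mathbf 1=-\alpha D_r^{-1}\mathbf 1$,
$$b=c_1J^{-1}\mathbf 1+O(q^{-1}\ln q)=w+O(q^{-1}\ln q).$$
By (16), $f_i=\mu_i\big(w_i+O(q^{-1}\ln q)\big)$ on $[0,d_i]$. The two bounds of Lemma 2(b) now give the expansion. In particular $d_i/d_j\to r_i/r_j$, which proves the last assertion. ∎

## 5 Numerical Examples

The instances constructed in Theorem 4(b) have $c_2/c_1$ close to one. Our first example shows that the conjecture already fails with the costs, discount factor, inspection rate and failure level of Example 1 in [11]. It uses only the bounds proved above and requires no discretization.

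**Example 1:** Let $\lambda=0.99$, $c_1=3$, $c_2=10$, $q=10$ and $\psi=1$, so that $K=6.9$. Take $r=(0.5,\,0.75,\,9)$ and
$$Q=\begin{bmatrix}-1&1&0\\1&-6&5\\0&1&-1\end{bmatrix},\qquad P=\begin{bmatrix}0.9&0.1&0\\0.1&0.4&0.5\\0&0.1&0.9\end{bmatrix}.$$
Both the environment and $P$ are monotone.

Since $\delta(\mu_3,c_1)=0.9\ln3.3>1$, (8) gives $\ell(3)=0$ and $g_3=3$. Hence $a_2\ge0.03+0.99(0.5)(3)=1.515$, and
$$d_2\le0.075\ln(1+6.9/1.515)<0.13 .$$
In state 1 we have $\kappa_1=0.891$ and $\theta_1=0.109$. Therefore
$$F_1(0.86)=\frac{0.327}{1-0.891\,e^{-1.8748}}<0.38,\qquad0.86+0.05\ln(1+6.9/0.38)>1 .$$
Proposition 1 gives $\ell(1)\le0.86$, whereas $\ell(2)>0.87$. At degradation level $0.865$, the unique optimal action is to replace in state 1 and to wait in state 2, where wear is 50% faster.

**Example 2:** The environment in Example 1 of [11] is an eight-state birth–death chain. It has $q_{12}=q_{87}=5$, and all other rates between neighbors equal $2.5$. The degradation rates are $r_i=i/2$, and $q=10=2\max_iq_i$. By (1),
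$$\eta=(5,\,0,\,0,\,0,\,0,\,0,\,0,\,-5/8).$$
Condition (13) holds, so the thresholds decrease strictly in every instance with sufficiently large net life.

Now change only $r_2$, from $1$ to $0.55$. The hypotheses of the conjecture still hold, but $\eta_1=1/2<\eta_2=45/11$. By Theorem 4(b), there are instances with arbitrarily large net life in which $\ell(1)<\ell(2)$.

## 6 Conclusions

A monotone environment with ordered degradation rates guarantees monotone replacement thresholds when there are two states, but not when there are more. With strictly increasing rates and a birth–death environment satisfying $q\ge2\max_iq_i$, the exact condition for long-lived systems is that the relative drift of the rate be non-increasing. In any environment with strictly increasing rates, the thresholds are also ordered if consecutive rates differ by a factor of at least $\Lambda$, or if inspections are sufficiently frequent.

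Two questions remain open. First, Theorem 4(c) proves that (13) is sufficient only when the net life exceeds a constant, which we have not computed. We do not know whether this restriction can be removed. Second, although (13) is necessary in every irreducible environment with $q>\max_iq_i$, we have no exact criterion for environments that can jump between non-adjacent states.
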